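# RANK ESTIMATES OF REGRESSION COEFFICIENTS WITH NON-MONOTONE SCORES

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Jurečková [9] proved that rank estimates of regression coefficients are asymptotically normal when the errors have finite Fisher information and the score-generating function $\varphi$ is square-integrable and non-decreasing. Jaeckel [8] obtained an asymptotically equivalent estimate by minimizing a dispersion of the residuals, and Heiler and Willers [6] reduced the conditions on the design to Noether's condition. Because $\varphi$ is monotone, these estimates can be efficient only for strongly unimodal errors.

This paper removes the monotonicity and puts no smoothness, boundedness or bounded variation in its place. We use Jaeckel's form of the estimate. The number of regressors is fixed, and the errors have finite Fisher information.

- Under Noether's condition, the dispersion is asymptotically quadratic for every square-integrable $\varphi$. If its curvature is positive, its minimizers near a root-$N$ consistent estimate have the limit law found in [9] (Theorems 3.2 and 4.2).
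- If, in addition, the standardized regressors have bounded fourth moments and an identification condition holds, all *global* minimizers have this law (Theorem 4.1). Apart from the strictness of its inequalities, the identification condition is necessary for the result to hold for all such designs.
- The efficient scores of any density whose set of positivity is an interval satisfy the identification condition, whatever its tails or number of modes. For these densities and designs, the global minimizer is therefore asymptotically efficient. For the remaining densities the same holds on a fixed neighborhood of a consistent estimate (Theorem 4.3).
- Fourth moments cannot be replaced by moments of any lower order, even for efficient scores (Theorem 5.1).

Differences of monotone score functions were used by Kraft and van Eeden [10] and by Hallin, Swan, Verdebout and Veredas [5] in one-step corrections of a preliminary estimate. Efficient rank estimates of that kind are thus known. The closest work on the non-convex dispersion itself is that of Tu, Wu, Zhang and Zhou [15]. They show that *some* stationary point near the true parameter is asymptotically normal. They assume a bounded, piecewise Lipschitz $\varphi$, sub-Gaussian random regressors, and a positive density $f$ with bounded $(\log f)''$ and sub-exponential $f'/f$. They also obtain rates, a growing dimension and an algorithm, none of which is treated here.

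The main tool is a maximal inequality for arbitrary scores (Theorem 3.1). It plays the part that Hájek's variance inequality [3] plays for monotone scores. Its proof uses Hoeffding's device [7] of averaging over pairings. The identification argument was suggested by the relation between entropy and linear functions of order statistics, which Pham [12] used in source separation.

**2. Notation and assumptions.**

ASSUMPTION 1. The observations are $Y_i=\alpha^0+c_i'\beta^0+e_i$, $1\le i\le N$. The $c_i\in\mathbb R^K$ are known and may depend on $N$, and $K$ is fixed. The matrix $\Sigma_N=\sum_i(c_i-\bar c)(c_i-\bar c)'$ is non-singular. The errors $e_1,e_2,\dots$ are independent, with distribution function $F$ and absolutely continuous density $f$, and $I(f)=\int (f'/f)^2f<\infty$.

Put
$$x_i=\Sigma_N^{-1/2}(c_i-\bar c),\qquad \Delta=\Sigma_N^{1/2}\beta,\qquad h_i=|x_i|,\qquad \kappa_N=N\sum_i h_i^4 .$$
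Then
$$\sum_i x_i=0,\qquad \sum_i x_ix_i'=I_K,\qquad \sum_i h_i^2=K,\qquad \kappa_N\ge K^2. \tag{2.1}$$

ASSUMPTION 2a (Noether's condition). $\max_i h_i\to0$.

ASSUMPTION 2b (bounded fourth moments). $\sup_N\kappa_N<\infty$.

Assumption 2b implies 2a. So do the design assumptions of [9].

ASSUMPTION 3. There is a square-integrable $\varphi$ with $\int_0^1\varphi=0$ such that the scores $a_N(1),\dots,a_N(N)$ satisfy
$$\int_0^1\big(a_N(1+[uN])-\varphi(u)\big)^2du\to0 .$$

For every such $\varphi$, this holds for the scores $E\varphi(U_N^{(k)})$ formed from uniform order statistics, and for
$$a_N(k)=N\int_{(k-1)/N}^{k/N}\varphi(u)\,du ; \tag{2.2}$$
see [4], Section V.1. The centering of $\varphi$ is only a normalization, since $\sum x_i=0$.

Put $\varphi(u,f)=-(f'/f)(F^{-1}(u))$ and
$$\gamma=\int_0^1\varphi(u)\varphi(u,f)\,du,\qquad A^2=\int_0^1\varphi^2,\qquad J(u)=-\int_0^u\varphi,\qquad J_f(u)=-\int_0^u\varphi(v,f)\,dv .$$
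The density $f$ is bounded and uniformly continuous, and $f=J_f\circ F$.

ASSUMPTION 4. $\gamma>0$.

Let $Q_Z$ denote the quantile function of a random variable $Z$. If $e$ has density $f$, and $W$ is independent of $e$ and has finite variance, put
$$\Lambda(W)=\int_0^1\varphi(u)\,\big(Q_{e+W}(u)-Q_e(u)\big)\,du .$$
The integral exists because the quantile coupling minimizes mean square distance, so that $\int(Q_{e+W}-Q_e)^2\le EW^2$. The identification condition has two parts.

ASSUMPTION 5a. $\Lambda(W)>0$ for every non-degenerate $W$ of this kind.

ASSUMPTION 5b. $J(u)>0$ for $0<u<1$.

For arbitrary scores $a=(a(1),\dots,a(N))$ and for $r\in\mathbb R^N$ with ordered coordinates $r_{(1)}\le\dots\le r_{(N)}$, put
$$\|a\|^2=N^{-1}\sum_k a(k)^2,\qquad \mathcal D_a(r)=\sum_k a(k)\,r_{(k)} .$$
Sorting does not increase Euclidean distance, so $\mathcal D_a$ is Lipschitz with constant $N^{1/2}\|a\|$. If $r$ has no ties, then $\partial\mathcal D_a/\partial r_i$ is the score of the rank of $r_i$. If $a\ge0$, then $\mathcal D_a$ is non-decreasing in each coordinate.

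Jaeckel's dispersion is $\mathcal D_{a_N}$ evaluated at the residuals $Y_i-x_i'\Delta$. Write $\theta=\Delta-\Delta^0$, let $R_i(\theta)$ be the rank of $e_i-x_i'\theta$, and put
$$D_a(\theta)=\mathcal D_a\big((e_i-x_i'\theta)_{i\le N}\big),\qquad S_a(\theta)=\sum_i x_i\,a(R_i(\theta)).$$
We write $D_N$ and $S_N$ when $a=a_N$. The dispersion differs from $D_N(\theta)$ by a constant. Away from ties, $\nabla D_N=-S_N$, and $S_N$ is the vector of rank statistics used in [9].

REMARK. The letter $C$ denotes constants depending only on $K$. Where measurability is in question, probabilities are outer probabilities.

**3. Asymptotic quadraticity of the dispersion.**

THEOREM 3.1. *Let Assumption 1 hold.*

(i) *For every $N$ and all scores $a$,*
$$E\sup_{\theta\in\mathbb R^K}\frac{|D_a(\theta)-D_a(0)|}{1+|\theta|^2}\le C\|a\|\big(1+(I(f)\kappa_N)^{1/2}\big).$$

(ii) *Under Assumption 2a, for any $\rho\ge1$ and $\varepsilon>0$ there are $B$ and $N_0$ such that, for all $N>N_0$ and all scores $a$,*
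$$P\Big\{\sup_{|\theta|\le\rho}|D_a(\theta)-D_a(0)|>B\|a\|\Big\}<\varepsilon .$$

The proof rests on the fact that slightly shifted observations are nearly exchangeable. The function $\sqrt f$ has a square-integrable derivative, of squared norm $I(f)/4$. Put
$$L_i=\sup_{t\ne0}\frac1{|t|}\left|\Big(\frac{f(e_i+t)}{f(e_i)}\Big)^{1/2}-1\right| .$$
Then $L_i\sqrt{f(e_i)}$ is at most the uncentered Hardy–Littlewood maximal function of $(\sqrt f)'$ at $e_i$. The maximal operator is bounded on $L^2$ ([14], Chapter I), so $EL_i^2\le CI(f)$. Define
$$\eta_i=N^{-1}\sum_j(h_i+h_j)^2(L_i+L_j)^2,\qquad \Psi=\sum_i\eta_i,\qquad \Xi=N\sum_ih_i^2\eta_i .$$
We have
$$\eta_i\le4\Big(h_i^2L_i^2+h_i^2N^{-1}\sum_jL_j^2+KN^{-1}L_i^2+N^{-1}\sum_jh_j^2L_j^2\Big).$$
With (2.1), this gives
$$E\Psi\le CI(f),\qquad E\Xi\le CI(f)\kappa_N . \tag{3.1}$$
Under Assumption 2a it also gives
$$\max_i\eta_i\to0\quad\text{in probability}. \tag{3.2}$$
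Indeed, $\sum_iP(h_i^2L_i^2>\varepsilon)\le K\varepsilon^{-1}E[L_1^2;\,L_1^2\max_ih_i^2>\varepsilon]\to0$. The same argument applies to $\max_iL_i^2/N$, and the other two terms are handled by Markov's inequality.

LEMMA 3.1. *Let $z_i=e_i+t_i$, where the $t_i$ are constants with $|t_i|\le\rho h_i$. Put*
$$p=f(z_i-t_i)f(z_j-t_j),\quad p^*=f(z_j-t_i)f(z_i-t_j),\quad b_{ij}=\frac{p-p^*}{p+p^*},\quad \chi_{ij}=1\{|b_{ij}|\le\tfrac12\}.$$

(i) *Let $i\ne j$. Interchanging $z_i$ and $z_j$ changes the sign of $b_{ij}$. Given the unordered pair $\{z_i,z_j\}$ and the other variables, the actual and the interchanged arrangements have probabilities $(1+b_{ij})/2$ and $(1-b_{ij})/2$. In particular, if $z^{ij}$ is the interchanged vector and $H\ge0$, then $E\chi_{ij}H(z)\le3EH(z^{ij})$.*

(ii) $N^{-1}\sum_jb_{ij}^2\le9\rho^2\eta_i$ *for every $i$.*

PROOF. Part (i) holds because $p$ and $p^*$ are the densities of the two arrangements, and $p\le 3p^*$ when $\chi_{ij}=1$.

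For (ii), let $s=|t_i-t_j|(L_i+L_j)$. Then $q=(p^*/p)^{1/2}$ has the form $(1+\delta_1)(1+\delta_2)$ with $|\delta_1|+|\delta_2|\le s$. If $s\le1$, then $|b_{ij}|=|1-q^2|/(1+q^2)\le2|1-q|\le3s$. If $s>1$, the bound $|b_{ij}|\le3s$ is trivial. □

PROOF OF THEOREM 3.1. By linearity in $a$, we may suppose that $a\ge0$ and $\|a\|=1$. Number the observations so that $h_1\ge\dots\ge h_N$. Fix $\rho\ge1$ and put $M(\rho)=\sup_{|\theta|\le\rho}|D_a(\theta)-D_a(0)|$.

We split the scores by size. For each size, observations whose leverage is too large are held at their extreme positions. The remaining observations then make bounded contributions to the gradient.

*Step 1: upper and lower bounds for $D_a$.* Let $a_l(k)=a(k)1\{2^{l-1}<a(k)\le2^l\}$, where $l$ ranges over the integers for which $a_l\ne0$. For these $l$ we have $4^l<4N$. Since the levels grow geometrically, any indices $k_l$ satisfy $(\sum_la_l(k_l))^2\le16\sum_la_l(k_l)^2$. Hence, for any permutations $R^l$ of $1,\dots,N$,
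$$\sum_i\Big(\sum_la_l(R_i^l)\Big)^2\le16N. \tag{3.3}$$

Put $\tau=(8K)^{1/2}$, and let $m_l$ be the number of indices $i$ with $2^lh_i>\tau$. These are the indices $i\le m_l$, and $m_l\le K4^l/\tau^2\le N/2$. Also $\sum_{i\le m_l}h_i\le2^lK/\tau$, so that
$$\sum_l\Big(\sum_{i\le m_l}h_i\Big)N^{-1}\sum_ka_l(k)\le2K/\tau . \tag{3.4}$$
Let $N_l=N-m_l$ and
$$\bar x_l=N_l^{-1}\sum_{i>m_l}x_i=-N_l^{-1}\sum_{i\le m_l}x_i .$$
Schwarz's inequality gives $|\bar x_l|\le(2K/N)^{1/2}$. For $i\le m_l$ we have $h_i>\tau2^{-l}>(2K/N)^{1/2}$, and so $|x_i-\bar x_l|\le 2h_i$.

Define $r^l(\theta,s)\in\mathbb R^N$ and $G$ by
$$r_i^l(\theta,s)=\begin{cases}e_i+sh_i,&i\le m_l,\\ e_i-(x_i-\bar x_l)'\theta,&i>m_l,\end{cases}\qquad G(\theta,s)=\sum_l\mathcal D_{a_l}(r^l(\theta,s)).$$
If $|\theta|\le\rho$, the vector $(e_i-x_i'\theta+\bar x_l'\theta)_i$ lies coordinatewise between $r^l(\theta,-2\rho)$ and $r^l(\theta,2\rho)$. Therefore
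$$G(\theta,-2\rho)\le D_a(\theta)+\mu'\theta\le G(\theta,2\rho),\qquad \mu=\sum_l\bar x_l\sum_ka_l(k).$$
By (3.4), $|\mu|\le C$. Consequently
$$M(\rho)\le C\rho+\big[G(0,2\rho)-G(0,-2\rho)\big]+\sum_{s=\pm2\rho}\ \sup_{|\theta|\le\rho}|G(\theta,s)-G(0,s)| . \tag{3.5}$$

*Step 2: the term in brackets.* This term equals $\int_{-2\rho}^{2\rho}\Gamma(s)\,ds$, where
$$\Gamma(s)=\sum_l\sum_{i\le m_l}h_i\,a_l(R_i^l)$$
and $R^l$ is the rank vector of $r^l(0,s)$. Apply Lemma 3.1 to $z=r^l(0,s)$, with $2\rho$ in place of $\rho$. Put $\bar\chi_i^{\,l}=N^{-1}\sum_j\chi_{ij}$ and
$$\Gamma_0(s)=\sum_l\sum_{i\le m_l}h_i\,a_l(R_i^l)\,\bar\chi_i^{\,l} .$$
By part (i) of the lemma, $E\chi_{ij}a_l(R_i^l)\le3Ea_l(R_j^l)$. Summing over $j$ and using (3.4), we get
$$E\Gamma_0(s)\le C. \tag{3.6}$$
By part (ii), $1-\bar\chi_i^{\,l}\le2N^{-1}\sum_j|b_{ij}|\le12\rho\eta_i^{1/2}$. Schwarz's inequality and (3.3) now give
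$$\Gamma(s)\le\Gamma_0(s)+C\rho\,\Xi^{1/2}. \tag{3.7}$$
On the event $\Omega_\rho=\{\max_i\eta_i\le(24\rho)^{-2}\}$ we have $\bar\chi_i^{\,l}\ge\frac12$, and hence
$$\Gamma(s)\le2\Gamma_0(s). \tag{3.8}$$

*Step 3: the gradient of $G$.* Fix $s=\pm2\rho$ and $\theta$ with $|\theta|\le\rho$. From now on, $R^l$ is the rank vector of $r^l(\theta,s)$, which almost surely has no ties, and $b_{ij}$ and $\chi_{ij}$ refer to $z_i=e_i-x_i'\theta$. After a common translation, the coordinates of $r^l(\theta,s)$ are $z_i$ for $i>m_l$, and $z_i$ plus a non-random number for $i\le m_l$.

We have
$$T:=-\nabla_\theta G(\theta,s)=\sum_l\sum_{i>m_l}(x_i-\bar x_l)a_l(R_i^l)=N^{-1}\sum_{i<j}T_{ij},$$
where
$$T_{ij}=(x_i-x_j)(g_{ii}-g_{ij}),\qquad g_{ij}=\sum_{l:\,m_l<i}\frac N{N_l}\,a_l(R_j^l)\quad(j\ge i).$$
For $i<j$ we have $|x_i-x_j|\le2h_i$. The condition $m_l<i$ means $2^lh_i\le\tau$. With (3.3), this yields
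$$0\le h_ig_{ij}\le4\tau,\qquad g_{ij}\le g_j:=2\sum_la_l(R_j^l),\qquad\sum_jg_j^2\le64N . \tag{3.9}$$
Put
$$T^0=N^{-1}\sum_{i<j}\chi_{ij}(1-b_{ij})T_{ij},\qquad V=N^{-1}\sum_{i<j}\chi_{ij}h_i^2(g_{ii}^2+g_{ij}^2).$$
Since $|1-\chi_{ij}(1-b_{ij})|\le2|b_{ij}|$,
$$|T-T^0|\le4N^{-1}\sum_{i<j}|b_{ij}|\,h_i\,(g_{ii}+g_{ij}).$$

We bound this sum in two ways. First, apply Schwarz's inequality to the factors $|b_{ij}|h_i$ and $g_{ii}+g_{ij}$. By Lemma 3.1(ii) and (3.9),
$$|T-T^0|\le C\rho\,\Xi^{1/2}. \tag{3.10}$$
Second, treat the terms with $\chi_{ij}=1$ by Schwarz's inequality with the factors $|b_{ij}|$ and $h_i(g_{ii}+g_{ij})$. In the other terms use $|b_{ij}|\le2b_{ij}^2$ and $h_i(g_{ii}+g_{ij})\le8\tau$. This gives
$$|T-T^0|\le C\big(\rho\,\Psi^{1/2}V^{1/2}+\rho^2\Psi\big). \tag{3.11}$$

*Step 4: moments of $T^0$ and $V$.* We show that
$$E|T^0|^{2K}\le C,\qquad EV^K\le C. \tag{3.12}$$
We use two inequalities from [1]. For martingale differences $d_i$, and for non-negative variables $w_i$ and any filtration $(\mathcal F_i)$,
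$$E\Big|\sum d_i\Big|^{2K}\le CE\Big(\sum|d_i|^2\Big)^K,\qquad E\Big(\sum E(w_i\mid\mathcal F_{i-1})\Big)^K\le CE\Big(\sum w_i\Big)^K. \tag{3.13}$$

Let $\sigma$ be a pairing, that is, a set of $[N/2]$ disjoint pairs $(i,j)$ with $i<j$. Let $\mathcal F_i$ be generated by all unordered pairs of values $\{z_k,z_m\}$ with $(k,m)\in\sigma$, by the unpaired variable if there is one, and by $z_1,\dots,z_i$.

Given $\mathcal F_0$, the arrangements within different pairs are independent. For $(i,j)\in\sigma$, the variables $z_1,\dots,z_{i-1}$ reveal arrangements of other pairs only. So, given $\mathcal F_{i-1}$, the two arrangements of $(z_i,z_j)$ have the probabilities in Lemma 3.1.

Now let $m_l<i$. Then $\mathcal F_{i-1}$ determines $z_1,\dots,z_{m_l}$ and the set of the remaining values. It therefore determines the ordered coordinates of $r^l(\theta,s)$, and hence the rank that each of the two values in $\{z_i,z_j\}$ receives. It follows that $g_{ii}$ and $g_{ij}$ are $\mathcal F_i$-measurable, and that changing the arrangement interchanges them.

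Thus $\chi_{ij}(1-b_{ij})T_{ij}$ becomes $-\chi_{ij}(1+b_{ij})T_{ij}$ in the other arrangement, and its conditional mean is zero. Moreover, $w_{ij}=h_i^2g_{ij}^2$ satisfies
$$\chi_{ij}h_i^2(g_{ii}^2+g_{ij}^2)\le4E(w_{ij}\mid\mathcal F_{i-1}).$$
Let $T_\sigma$ and $V_\sigma$ be the sums defining $NT^0$ and $NV$, restricted to $(i,j)\in\sigma$. The squared norms of the terms of $T_\sigma$ add up to at most $9V_\sigma$. By (3.13),
$$E|T_\sigma|^{2K}\le CEV_\sigma^K,\qquad EV_\sigma^K\le CE\Big(\sum_{(i,j)\in\sigma}w_{ij}\Big)^K. \tag{3.14}$$

Choose $\sigma$ uniformly at random, independently of the errors. Any $n$ given distinct pairs all belong to $\sigma$ with probability at most $(4n/N)^n$. By (3.9), $w_{ij}\le16\tau^2$ and $\sum_{i<j}w_{ij}\le64KN$. Expand the last power in (3.14) and group its terms by the number $n$ of distinct pairs. Its mean over $\sigma$ is then at most
$$C\sum_{n=1}^K(16\tau^2)^{K-n}(256nK)^n\le C.$$
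Each pair belongs to $\sigma$ with the same probability $\pi_N\ge1/N$. Hence $T^0=(N\pi_N)^{-1}E_\sigma T_\sigma$ and $V=(N\pi_N)^{-1}E_\sigma V_\sigma$, and Jensen's inequality proves (3.12).

*Step 5: conclusion.* Let $\langle H\rangle$ denote the $L^{2K}$ norm of $H$ with respect to the uniform probability on $\{|\theta|\le\rho\}$. Morrey's inequality ([2], Section 4.5) states that, for Lipschitz $H$,
$$\sup_{|\theta|\le\rho}|H(\theta)-H(0)|\le C\rho\,\langle|\nabla H|\rangle .$$
Put
$$Z_\rho=1+\rho^{-1}\int_{-2\rho}^{2\rho}\Gamma_0(s)\,ds+\sum_{s=\pm2\rho}\big\langle|T^0|+V^{1/2}\big\rangle .$$
By (3.6), (3.12) and Fubini's theorem, $EZ_\rho\le C$. The variables $\Xi$ and $\Psi$ do not depend on $\theta$, $s$ or $\rho$. From (3.5), (3.7) and (3.10) we obtain
$$M(\rho)\le C(\rho Z_\rho+\rho^2\,\Xi^{1/2}).$$
The supremum in (i) is therefore at most
$$4\sup_{n\ge0}4^{-n}M(2^n)\le C\Big(\sum_{n\ge0}2^{-n}Z_{2^n}+\Xi^{1/2}\Big),$$
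and (i) follows from (3.1).

On $\Omega_\rho$, the bounds (3.5), (3.8) and (3.11) give
$$M(\rho)\le C\big(\rho Z_\rho(1+\rho\Psi^{1/2})+\rho^3\Psi\big).$$
Part (ii) follows from (3.1), (3.2) and Markov's inequality. □

The next theorem is the integrated form of Theorem 3.1 of [9] for arbitrary scores. Its second part extends the range of $\theta$.

THEOREM 3.2. *Let Assumptions 1 and 3 hold, and put*
$$H_N(\theta)=D_N(\theta)-D_N(0)+\theta'S_N(0)-\tfrac12\gamma|\theta|^2 .$$
*Then*
$$\sup_{|\theta|\le\rho_N}\frac{|H_N(\theta)|}{1+|\theta|^2}\to0\quad\text{in probability} \tag{3.15}$$
*in each of the following cases:*

(i) *Assumption 2a holds and $\rho_N$ is bounded;*

(ii) *Assumption 2b holds and $\rho_N=o(N^{1/2})$.*

PROOF. The remainder $H_N$ is linear in the pair $(a_N,\varphi)$ and vanishes for constants. Approximate $\varphi$ within $\delta$ in $L^2$ by a finite linear combination of $1$ and functions $1\{u>v\}$, $0<v<1$. Let $\tilde a_N$ be the same combination of $1$ and the scores $1\{k>[Nv]\}$. Then $\limsup\|a_N-\tilde a_N\|\le\delta$, and $\gamma$ changes by at most $\delta I(f)^{1/2}$.

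Apply Theorem 3.1 and the elementary bound $E|S_a(0)|^2\le2K\|a\|^2$ to $a=a_N-\tilde a_N$, and let $\delta\to0$. This shows that it suffices to treat $a_N(k)=1\{k>[Nv]\}$, for which $\gamma=J_f(v)$.

Half-spaces form a Vapnik–Chervonenkis class. The maximal inequality for such classes ([13], Sections 4 and 7) gives, for any square-integrable $w_i(e_i)$,
$$E\sup_{y,\theta}\Big|\sum_i\Big(w_i(e_i)1\{e_i\le y+x_i'\theta\}-Ew_i(e_i)1\{e_i\le y+x_i'\theta\}\Big)\Big|\le C\Big(\sum_iE|w_i(e_i)|^2\Big)^{1/2}. \tag{3.16}$$
Let $U(y,\theta)$ be the centered sum with $w_i=x_i$. Then $\sup|U|=O_P(1)$.

The following statements are uniform over the $\theta$ with $|\theta|\le\rho_N$ that give no ties. Let $\xi=\xi(\theta)$ be the $[Nv]$-th smallest of the $e_i-x_i'\theta$. By (3.16) with $w_i=1/N$,
$$[Nv]/N=N^{-1}\sum_iF(\xi+x_i'\theta)+o_P(1)=F(\xi)+o_P(1).$$
Hence $f(\xi)=J_f(F(\xi))=\gamma+o_P(1)$. By (2.1),
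$$S_N(\theta)=-U(\xi,\theta)-\sum_ix_i\big(F(\xi+x_i'\theta)-F(\xi)\big).$$
The last sum differs from $f(\xi)\theta$ by at most $|\theta|\sum_ih_i^2\,\omega(\rho_Nh_i)$, where $\omega$ is the bounded modulus of continuity of $f$. In case (i), $\sum_ih_i^2\,\omega(\rho_Nh_i)\to0$ by Assumption 2a. In case (ii) the same holds because, for each $\varepsilon>0$,
$$\sum_ih_i^2\,1\{\rho_Nh_i>\varepsilon\}\le\frac{\rho_N^2\kappa_N}{N\varepsilon^2}\to0.$$
Thus
$$S_N(\theta)-S_N(0)+\gamma\theta=U(\xi(0),0)-U(\xi(\theta),\theta)+o_P(1)|\theta| . \tag{3.17}$$

The difference of the two values of $U$ is $O_P(1)$. We claim that it is $o_P(1)$ on bounded sets of $\theta$. Let $E_\delta=\{y:|F(y)-v|\le\delta\}$. With probability tending to one, all the points $\xi(\theta)+x_i'\theta$ with $\theta$ in such a set lie in $E_\delta$. For $y\in E_\delta$,
$$1\{e_i\le y\}=1\{F(e_i)<v-\delta\}+1\{e_i\in E_\delta\}1\{e_i\le y\}.$$
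The first term cancels in the difference. By (3.16) with $w_i=x_i1\{e_i\in E_\delta\}$, the rest is bounded by a variable of mean at most $C\delta^{1/2}$. This proves the claim.

It follows that the left side of (3.17), divided by $1+|\theta|$, tends to zero uniformly in probability. Almost surely the errors are distinct, and then each segment from $0$ to $\theta$ contains only finitely many points with ties. Integration along the segment gives (3.15). □

**4. Estimation of the regression coefficients.** Put $\hat\theta_N=\gamma^{-1}S_N(0)$ and $\hat\Delta_N=\Delta^0+\hat\theta_N$. Under Assumptions 1, 2a and 3, Hájek's theorem ([4], Section V.1.6) shows that $S_N(0)$ is asymptotically normal $(0,A^2I_K)$. So $\hat\Delta_N$ is asymptotically normal
$$(\Delta^0,\ \gamma^{-2}A^2I_K). \tag{4.1}$$
If $N^{-1}\Sigma_N$ has a non-singular limit $\Sigma$, this corresponds to the covariance matrix $\gamma^{-2}A^2\Sigma^{-1}$ on the scale $N^{1/2}\beta$, as in [9]. Minimizers need not be unique, so we follow [9] in treating them as a set.

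DEFINITION. Random sets $\mathcal M_N\subset\mathbb R^K$ are *asymptotically normal* (4.1) if, for every $\varepsilon>0$,
$$P\Big\{\mathcal M_N\ne\varnothing,\ \sup_{\Delta\in\mathcal M_N}|\Delta-\hat\Delta_N|<\varepsilon\Big\}\to1 .$$

THEOREM 4.1. *Let Assumptions 1, 2b, 3, 4 and 5a hold.*

(i) *If Assumption 5b also holds, the set of minimizers of the dispersion over $\mathbb R^K$ is asymptotically normal* (4.1).

(ii) *Without Assumption 5b, the same is true of the minimizers over $\{|\Delta-\tilde\Delta_N|\le MN^{1/2}\}$, for any $M>0$ and any estimate with $\tilde\Delta_N-\Delta^0=o_P(N^{1/2})$.*

THEOREM 4.2. *Let Assumptions 1, 2a, 3 and 4 hold, and let $\tilde\Delta_N-\Delta^0=O_P(1)$. If $\rho_N\to\infty$ sufficiently slowly, the set of minimizers of the dispersion over $\{|\Delta-\tilde\Delta_N|\le\rho_N\}$ is asymptotically normal* (4.1). *If the scores are non-decreasing, so is the set of minimizers over $\mathbb R^K$.*

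Three lemmas prepare the proofs.

LEMMA 4.1. *Let Assumptions 1, 2a, 3 and 4 hold, and let (3.15) hold with $\rho_N\to\infty$. Then*
$$\sup\big\{|\theta-\hat\theta_N|:\ |\theta|\le\rho_N,\ D_N(\theta)\le D_N(\hat\theta_N)\big\}\to0\quad\text{in probability.}$$

PROOF. Let $\delta_N$ be the supremum in (3.15). Since $\hat\theta_N=O_P(1)$, we may assume $|\hat\theta_N|\le\rho_N$. Every $\theta$ in the set satisfies
$$\tfrac12\gamma|\theta-\hat\theta_N|^2\le H_N(\hat\theta_N)-H_N(\theta)\le\delta_N\big(2+3|\hat\theta_N|^2+2|\theta-\hat\theta_N|^2\big).$$
As $\delta_N=o_P(1)$, the assertion follows. □

LEMMA 4.2. *Suppose $J\ge0$. Let $Q_1$ and $Q_2$ be non-decreasing on $(0,1)$, with $Q_1-Q_2\in L^2$ and $\int J\,dQ_2<\infty$. Then*
$$\int_0^1\varphi\,(Q_1-Q_2)\,du=\int J\,dQ_1-\int J\,dQ_2 .$$

PROOF. The function $J_n=(J-1/n)^+$ has compact support in $(0,1)$. Integration by parts gives the formula with $J_n$ in place of $J$ and $\varphi1\{J>1/n\}$ in place of $\varphi$. Since $\varphi=-J'=0$ almost everywhere on $\{J=0\}$, the latter functions tend to $\varphi$ in $L^2$. Monotone convergence applies on the right. □

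LEMMA 4.3. *Let Assumptions 1, 2b, 3 and 5a hold, and let $0<\varepsilon<M<\infty$. With probability tending to one, $D_N(\theta)>D_N(0)$ for all $\theta$ with $\varepsilon\le N^{-1/2}|\theta|\le M$. If Assumption 5b also holds, the upper restriction on $|\theta|$ may be omitted.*

PROOF. It suffices to find, in any subsequence, a further subsequence along which the event almost surely holds for all large $N$.

By Assumption 2b, we may suppose that the empirical law of the $N^{1/2}x_i$ converges to the law of a vector $X$ with mean $0$ and covariance $I_K$. Take $X$ independent of $e$. Averages of a bounded continuous function of $(e_i,N^{1/2}x_i)$ have variance $O(1/N)$. Along a sufficiently sparse subsequence, the empirical law of these pairs therefore converges almost surely to the law of $(e,X)$. Fix a sample point at which it does.

Suppose that $D_N(N^{1/2}v_N)\le D_N(0)$ infinitely often, with $v_N$ in the stated range. Let $Q_{N,v}$ be the empirical quantile function of the $e_i-N^{1/2}x_i'v$, and put $d_N=(Q_{N,v_N}-Q_{N,0})/|v_N|$. Sorting does not increase distance, so $\int d_N^2\le1$. Also
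$$\frac{D_N(N^{1/2}v_N)-D_N(0)}{N|v_N|}=\int_0^1a_N(1+[uN])\,d_N(u)\,du. \tag{4.2}$$
After passing to a subsequence, there are two cases.

If $v_N\to v\ne0$, then $d_N\to(Q_{e-v'X}-Q_e)/|v|$ almost everywhere, and hence weakly in $L^2$. By Assumption 3, (4.2) tends to $\Lambda(-v'X)/|v|$. This is positive by Assumption 5a.

If $|v_N|\to\infty$ and $v_N/|v_N|\to w$, then $d_N\to Q_{-w'X}$ almost everywhere and weakly in $L^2$. This case arises only when Assumption 5b is in force. By Lemma 4.2, (4.2) then tends to $\int J\,dQ_{-w'X}>0$.

Both cases contradict the supposition. □

PROOF OF THEOREM 4.1. By a diagonal argument, Lemma 4.3 remains true with $\varepsilon$ replaced by some $\varepsilon_N\to0$ for which $\rho_N=\varepsilon_NN^{1/2}\to\infty$. In case (i), with probability tending to one, the continuous function $D_N$ therefore attains its minimum, and does so only in $\{|\theta|\le\rho_N\}$. Every minimizer satisfies $D_N(\theta)\le D_N(\hat\theta_N)$. Theorem 3.2(ii) and Lemma 4.1 give the result.

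In case (ii), with probability tending to one, the ball contains $\theta=0$ and $\theta=\hat\theta_N$ and lies in $\{|\theta|\le2MN^{1/2}\}$. The same argument applies. □

PROOF OF THEOREM 4.2. By Theorem 3.2(i) and a diagonal argument, (3.15) holds for some radii $\rho_N^*\to\infty$. Let $\rho_N\to\infty$ with $\rho_N\le\rho_N^*/2$. With probability tending to one, the ball in the theorem contains $\hat\theta_N$ and lies in $\{|\theta|\le\rho_N^*\}$, so Lemma 4.1 applies.

For non-decreasing scores, $D_N$ is convex [8]. The set $\{D_N\le D_N(\hat\theta_N)\}$ is then convex and contains $\hat\theta_N$. By Lemma 4.1, all of it lies within $o_P(1)$ of $\hat\theta_N$. □

REMARK. The last assertion of Theorem 4.2 is the result of [6]. With Wilcoxon scores, it supplies a preliminary estimate $\tilde\Delta_N$ for every $f$. For convex $D_N$, the convergence in Theorem 3.2(i) also passes to subgradients. This gives the uniform linearity of $S_N$ from which Theorem 4.1 of [9] is derived.

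We now verify Assumptions 4 and 5 for the usual choices of $\varphi$.

THEOREM 4.3. *Let Assumption 1 hold.*

(i) *If $\varphi=\varphi(\cdot,f)$, then Assumptions 4 and 5a hold. If $\{f>0\}$ is an interval, Assumption 5b holds too. Hence, under Assumptions 2b and 3, the minimizers in Theorem 4.1*(ii) *are asymptotically normal $(\Delta^0,I(f)^{-1}I_K)$, and so are the global minimizers if $\{f>0\}$ is an interval.*

(ii) *If $f$ is strongly unimodal, then Assumption 5b implies Assumptions 4 and 5a. In particular, all three hold for $\varphi=\varphi(\cdot,f_0)$ whenever $I(f_0)<\infty$ and $\{f_0>0\}$ is an interval.*

PROOF. Let $W$ be non-degenerate, and let $F_W$ be the continuous distribution function of $e+W$.

(i) Here $\gamma=A^2=I(f)>0$ and $J=J_f=f\circ F^{-1}\ge0$. If $\{f>0\}$ is an interval, then $J_f>0$ on $(0,1)$. It remains to prove Assumption 5a.

Put $k=J_f\circ F_W$. The measure $dQ_{e+W}$ on $(0,1)$ is the image of Lebesgue measure under $F_W$, and similarly for $dQ_e$ and $F$. By Lemma 4.2,
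$$\Lambda(W)=\int k(y)\,dy-\int J_f(F(y))\,dy=\int k(y)\,dy-1 .$$

Suppose that $\int k\le1$. Both $k(e+W)$ and $f(e)$ are distributed as $J_f(U)$ with $U$ uniform. In particular, both are almost surely positive. Put $Z=\log k(e+W)-\log f(e)$. Then
$$E\exp Z=E\int_{\{f>0\}}k(y+W)\,dy\le1,$$
so $Z^+$ is integrable.

Truncate both logarithms at $\pm n$, and call their difference $Z_n$. Since the logarithms have the same law, $EZ_n=0$. Also $Z_n^+\uparrow Z^+$ and $Z_n^-\uparrow Z^-$, so $EZ=0$. Thus $E(\exp Z-1-Z)\le0$, which forces $Z=0$ almost surely.

For almost every value $w$ of $W$, we therefore have $k(y+w)=f(y)$ almost everywhere on $\{f>0\}$. As $\int k\le1$, this equality holds almost everywhere on the line. There are at least two such values $w$, so $f$ is periodic. This is impossible for a density, and hence $\Lambda(W)>0$.

(ii) We use the dispersive property of strongly unimodal laws, due to Lewis and Thompson [11], and include its short proof. The function $J_f$ is now concave, and positive on $(0,1)$. By Jensen's inequality,
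$$F_W'(y)=EJ_f(F(y-W))\le J_f(F_W(y)).$$
So $F^{-1}\circ F_W$ has derivative at most $1$ on $\{0<F_W<1\}$, and $Q_{e+W}-Q_e$ is non-decreasing. It is not constant, for otherwise the characteristic function of $W$ would have modulus one near the origin.

The function $\varphi(\cdot,f)$ is also non-decreasing and non-constant. Lemma 4.2 with $Q_2=0$ and Assumption 5b give
$$\Lambda(W)=\int J\,d(Q_{e+W}-Q_e)>0,\qquad\gamma=\int J\,d\varphi(\cdot,f)>0.\qquad\square$$

The information matrix for $\Delta$ is $I(f)I_K$, so the estimates in part (i) attain the information bound. Cauchy, Student and finite normal mixture errors are all covered. Neither moments nor finite entropy of the errors are required.

**5. Necessity of the assumptions.** Noether's condition suffices for the global result when the scores are monotone. Without monotonicity it does not, and the exponent in Assumption 2b is the smallest possible.

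THEOREM 5.1. *Let $2<q<4$ and $K=1$. There are an everywhere positive density $f$ with $I(f)<\infty$ and designs with*
$$\sup_NN^{-1}\sum_i|N^{1/2}x_i|^q<\infty$$
*that have the following property. For the scores (2.2) generated by $\varphi(\cdot,f)$, and for every $\rho$,*
$$\limsup_NP\{D_N\text{ has no global minimizer in }|\theta|\le\rho\}\ge\tfrac18\exp(-1).$$

PROOF. Choose $s$ with $1-2/q<s<\frac12$, and odd integers $N_n$ with $N_1\ge5$ and $N_{n+1}\ge\exp N_n$. Put
$$J(u)=u(1-u)+\sum_nN_n^{s-1}\big(1-|N_n(1-u)-2|\big)^+,\qquad F^{-1}(u)=\int_{1/2}^u\frac{dv}{J(v)} .$$
The $n$th term of the series is supported where $1/N_n\le1-u\le3/N_n$, and these supports are disjoint. The whole series vanishes where $1/(2N_n)\le1-u\le1/N_n$, so $F^{-1}$ increases by at least $\log2$ over each such interval.

It follows that $F^{-1}$ maps $(0,1)$ onto the line and that $f=J\circ F$ is positive. Also $\varphi(\cdot,f)=-J'$, and $I(f)=\int J'^2<\infty$ because $\sum N_n^{2s-1}<\infty$. Since $J(u)\ge u(1-u)$, we have $\max_{i\le N}|e_i|=O_P(\log N)$.

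Let $c_1=N^{1/q}$ and $c_i=(-1)^i$ for $i\ge2$. Then $\Sigma_N\sim N$, and both the moment condition and Assumption 2a hold.

Now take $N=N_n$. The $n$th term of the series contributes $N^s(r_{(N-1)}-r_{(N-2)})$ to $\mathcal D_{a_N}(r)$, and later terms contribute nothing. Let $a^0$ be the remaining part of the scores. Then $\|a^0\|=O(1)$ and $\max_k|a^0(k)|\le1+\log N$. The scores sum to zero, so we may compute the dispersion from the residuals $e_i-bc_i$, where $b=\beta-\beta^0$.

Let $e^*$ be the second largest of $e_2,\dots,e_N$, and take
$$b=(e_1-e^*)/c_1=O_P(N^{-1/q}\log N).$$
The first residual is then $e^*$, and each of the others differs from its error by $|b|$. Hence $r_{(N-1)}-r_{(N-2)}\le2|b|$.

To bound the change in $\mathcal D_{a^0}$, first move the coordinates $2,\dots,N$. Apply Theorem 3.1(i) to the design $(0,c_2,\dots,c_N)$, for which $\kappa_N\le2$. The change is
$$O_P(1+Nb^2)=O_P(N^{1-2/q}\log^2N).$$
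Moving the first coordinate from $e_1$ to $e^*$ adds $O_P(\log^2N)$. Both terms are $o_P(N^s)$, so
$$\inf_\theta D_N(\theta)-D_N(0)\le-N^s\big(e_{(N-1)}-e_{(N-2)}+o_P(1)\big).$$

Consider the event that two of the $F(e_i)$ exceed $1-1/(2N)$ and all the others are below $1-1/N$. Its probability tends to $\frac18\exp(-1)$, and on it $e_{(N-1)}-e_{(N-2)}\ge\log2$. On the other hand, $D_N(\theta)-D_N(0)=O_P(1)$ uniformly on $|\theta|\le\rho$, by Theorem 3.1(ii). The theorem follows. □

REMARK. The inequalities $\Lambda\ge0$ and $J\ge0$ are necessary if the conclusion of Theorem 4.1(i) is to hold for all designs satisfying Assumption 2b with $K=1$.

Suppose that $\Lambda(W)<0$ for some $W$. The functional $\Lambda$ is translation invariant and continuous in mean square. So we may take $W=-vX$, where $X$ is standardized and has finitely many values. Choose bounded designs whose empirical laws tend to that of $X$. The computation in Lemma 4.3 gives
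$$N^{-1}\big(D_N(N^{1/2}v)-D_N(0)\big)\to\Lambda(W)<0\quad\text{in probability}.$$
Since $|D_N(\theta)-D_N(0)|\le N^{1/2}\|a_N\|\,|\theta|$, any global minimizer is then at a distance of order at least $N^{1/2}$ from $\Delta^0$.

If $J(u)<0$ for some $u$, let $W$ take the values $0$ and $1$ with probabilities $u$ and $1-u$. The weak convergence argument of Lemma 4.3 gives $\Lambda(tW)/t\to\int_u^1\varphi=J(u)<0$ as $t\to\infty$, which reduces this case to the previous one.
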